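\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\Anc}{\operatorname{Anc}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\title{Learning Haar-Random Circuits of Logarithmic Depth\\ in Polynomial Time along Unique Causal Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local inversion learns a quantum circuit by undoing one layer at a time. For continuous gates the errors compound, and the known polynomial bounds at logarithmic depth require gates from a finite list. We remove this requirement for layered circuits of fixed locality $k$ in which every internal wire lies on a \emph{thread}, the only path between some input and some output. Given forward queries to such a depth-$d$ circuit with independent Haar-random gates, we recover all gates up to gauge, with total error $\varepsilon$ and failure probability $\delta$, in time $\mathrm{poly}(n,2^d,1/\varepsilon,1/\delta)$. The same holds for arbitrary gates perturbed independently and uniformly within balls of constant radius. If the layout is supplied, the learner is proper. Otherwise it recovers the circuit graph and outputs $d$ layers followed by a qubit permutation. Periodic brickwork layouts of logarithmic depth satisfy the hypothesis in every fixed dimension. We prove that random all-to-all layouts with no repeated pair in consecutive layers satisfy it with high probability up to depth $\log_k n+\log_k\ln n-O_k(1)$, within a constant number of layers of their lightcone threshold.
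\end{abstract}

\section{Introduction}\label{sec:intro}

A natural way to learn a quantum circuit is to find its first layer, cancel that layer, and repeat. In a random circuit of depth $d$, the signal that identifies the first layer has size $2^{-O(d)}$, so one round takes polynomial time when $d=O(\log n)$. The difficulty lies in repeating it. A continuous gate can only be cancelled approximately, and the next round must compare the leftover error with an exponentially weak signal. Losing an exponential factor in each of $d$ rounds gives a quasi-polynomial algorithm.

Huang et al.~\cite{huang} learn arbitrary constant-depth circuits in polynomial time, with a hypothesis that is deeper and wider than the target. Fefferman, Ghosh, and Zhan~\cite{fgz} introduced the layer-by-layer approach for random brickwork circuits of logarithmic depth. Their learner is \emph{proper}: it keeps the layout of the target. In polynomial time it finds the first layer of a Haar-random circuit, or all layers when the gates come from a discretization, where rounding erases the errors. They leave more general gate sets open. Arunachalam, Huang, and Sinha~\cite{ahs} learn brickwork circuits from the weaker resource of output states, again for gates drawn from a public finite list.

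Kordonowy and Watkins~\cite{kw} describe the causal structure that local inversion needs in the absence of geometry. For random all-to-all layouts of $k$-qubit gates, they show that this structure disappears within a constant number of layers of
\begin{equation}\label{eq:threshold}
 t(n,k)=\log_k n+\log_k\ln n .
\end{equation}
Below this window they obtain a polynomial query bound for $k=2$, a supplied layout, and a supplied finite gate list. They ask whether the quasi-polynomial cost of continuous gates can be avoided, and whether learning extends to $k>2$. We answer both questions affirmatively for a class of layouts that includes periodic brickwork and, up to depth $t(n,k)-O_k(1)$, their random ensemble.

\subsection*{Overview of present work and results}

Call an input--output path a \emph{thread} if no other path has the same endpoints. Call a layered layout \emph{threaded} if every internal wire lies on a thread. Our main result, Theorem~\ref{thm:main}, learns Haar-random gates of fixed size on any threaded layout in time $\mathrm{poly}(n,2^d,1/\varepsilon,1/\delta)$. It uses neither inverse nor controlled queries. It also covers independent gates whose densities with respect to Haar measure are bounded by a constant, which gives a smoothed analysis of arbitrary circuits on these layouts. The layout need not be supplied. In that case we recover its graph, and the hypothesis ends with a permutation of the qubits.

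Two ideas control the errors. First, we insert the probe at the input end of a thread and leave the gates along the thread in place. Every contribution to the data, including every contribution of an earlier error, must then cross the gate under test along the thread. An error can still change the operator on the surrounding qubits, which we call the \emph{background}, and some backgrounds may transmit far better than others. The second idea is to use a random background whose law is nearly invariant under these changes. Any background that amplifies an error then already occurs in the signal. Consequently, an error made $j$ layers earlier is amplified by a factor governed by $j+1$ local condition numbers, however weak the signal is. The total amplification is exponential in $d$ rather than in $d^2$.

We then show that the random layouts of~\cite{kw} are threaded with high probability up to depth $t(n,k)-O_k(1)$, for every fixed $k\ge2$ (Theorem~\ref{thm:random}). Threads are a stronger requirement than the lightcone conditions of~\cite{kw}, but in this ensemble they cost at most a constant number of layers.

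\subsection*{Connections to earlier techniques}

Testing a gate against an output that only one of its wires can influence is the method of~\cite{fgz,kw}. Our lower bounds on signals use the anti-concentration inequality of~\cite{fgz}, applied one gate at a time as in~\cite{ahs}. Correlations along the edge of a brickwork lightcone are known to be products of single-site transfer matrices~\cite{bkp,cl}; Lemma~\ref{lem:transfer} is the same observation for a general unique path. Our analysis of random layouts follows the division into early and late depths in~\cite{kw}. The new ingredients are the background distribution with its relative error bound, a rank test for the layout, and the existence of threads near~\eqref{eq:threshold}.

\subsection*{Paper organization}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:threads} introduces threads and the properties of random gates that we need. Section~\ref{sec:learning} gives the algorithm and its analysis, Section~\ref{sec:random} treats random layouts, and Section~\ref{sec:discussion} lists open questions.

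\section{Preliminaries}\label{sec:prelim}

The locality $k\ge2$ is fixed. The letter $C$ denotes a constant that depends only on $k$ and may change between occurrences. The trace is normalized so that $\tr I=1$, and $\|A\|_2^2=\tr A^\dagger A$. Pauli strings are then orthonormal, and we identify an operator with its vector of Pauli coefficients. We write $p_1,p_2,p_3$ for $X,Y,Z$. The norm $\|\cdot\|$ is the operator norm, or the Euclidean norm of a vector. We write $\sv_j$ and $\lambda_j$ for the $j$th largest singular value and eigenvalue.

The distance between two subspaces is the operator-norm distance between their projectors. We use a standard perturbation bound~\cite{wedin}: if $K$ has rank three, the span of the top three left singular vectors of $\hat K$ is within
\begin{equation}\label{eq:wedin}
 O\bigl(\|\hat K-K\|/\sv_3(K)\bigr)
\end{equation}
of the column space of $K$.

A \emph{layered layout} of depth $d$ is a sequence of $d$ partitions of $[n]$ into blocks of size $k$. A circuit places a gate $G$ on each block, denoted $\partial G$, and implements $U=U_d\cdots U_1$. The wire $q(t)$ carries qubit $q$ after layer $t$; it is \emph{internal} if $0<t<d$. A \emph{path} is a sequence of wires at consecutive times in which each wire leaves the gate that the preceding wire enters. A wire or gate \emph{reaches} another if a path leads from the first to the second, and every wire reaches itself. We write $\Anc_j(G)$ for the set of gates $j$ layers before $G$ that reach $G$. It has at most $k^j$ elements, called ancestors of $G$.

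The unitary determines the gates at most up to \emph{gauge moves}. Such a move multiplies a gate on the left by a phase, single-qubit unitaries, and a permutation of its qubits. The single-qubit factors are undone in the next layer, and are not allowed in layer $d$. The permutation relabels all later layers and is undone by a permutation placed after layer $d$. Gauge moves preserve the channel. They also preserve the \emph{circuit graph}, by which we mean the directed graph of gates and wires with only its inputs and outputs labeled.

A query is one application of $U$. For a known unitary $A$ and a Pauli $Q$, the learner can estimate
\begin{equation}\label{eq:primitive}
 \tr(QUAU^\dagger)
\end{equation}
by the usual one-clean-qubit experiment~\cite{kl}. It prepares an ancilla in $|+\rangle$ and the register in the maximally mixed state, applies controlled-$A$, makes one query, and measures $X\otimes Q$ or $Y\otimes Q$. The means are the real and imaginary parts of~\eqref{eq:primitive}. We will only need inverse-polynomial accuracy, so compiling known gates and rounding arithmetic add polynomial overhead, and we suppress these errors.

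\begin{definition}
A random circuit on a fixed layout is \textbf{$\kappa$-smooth} if its gates are independent and each has density at most $\kappa$ with respect to Haar measure.
\end{definition}

\noindent Haar-random circuits have $\kappa=1$. Drawing each gate uniformly from a ball of constant radius around an arbitrary unitary gives $\kappa=O(1)$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
For each $r$ there are $\alpha,C_r>0$, depending only on $k$ and $r$, with the following property. Let $F$ be a polynomial in the gate entries of a $\kappa$-smooth circuit and their conjugates, of degree at most $r$ in each gate. Suppose some assignment of unitaries to $h$ of the gates makes $|F|\ge u>0$, whatever the other gates are. Then $\E|F|^{-\alpha}\le(C_r\kappa)^hu^{-\alpha}$.
\end{lemma}
\begin{proof}
For a nonzero polynomial $f$ of degree at most $r$ in one Haar-random gate, $\Pr(|f|\le v\sup|f|)\le C'v^{c'}$ for all $v>0$, where $c',C'>0$ depend only on $k$ and $r$. This is the inequality of~\cite{fgz}, in the form of~\cite[Theorem~1.2]{ahs}. Integrating the tail with $\alpha=c'/2$ gives $\E|f|^{-\alpha}\le C_r\kappa\,|f(G^*)|^{-\alpha}$ for a gate of density at most $\kappa$ and any fixed unitary $G^*$. Apply this to the $h$ gates in turn.
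\end{proof}

\section{Threads and causal influence}\label{sec:threads}

\begin{definition}
A \textbf{thread} is a path from an input to an output that is the only path between them. A layered layout is \textbf{threaded} if every internal wire lies on a thread.
\end{definition}

For an outgoing wire $c$ of a gate $G$, let $\Out(c)$ be the set of circuit outputs reached from $c$ and from no other outgoing wire of $G$. In a threaded layout each $\Out(c)$ is nonempty: it contains the end of any thread through $c$, or $c$ itself if $c$ is an output. A threaded layout therefore has pairwise-distinct lightcones in the sense of~\cite{kw}. Moreover, gates in consecutive layers share at most one qubit, since two shared wires could replace each other in any path.

\begin{proposition}[Periodic brickwork]\label{prop:brickwork}
Place the qubits on a torus of any dimension with even side length $\ell$. Suppose each layer pairs nearest neighbors along one axis, and the layers for each axis alternate between its even and odd bonds. If $2d<\ell$, the layout is threaded.
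\end{proposition}
\begin{proof}
Every wire lies on a path that changes qubit at every gate. By alternation, this path moves in a fixed direction along each axis. Its displacement along axis $i$ is $\pm d_i$, where $d_i$ is the number of layers for that axis. Any path with the same endpoints has a displacement in $[-d_i,d_i]$ congruent to this one modulo $\ell$, and hence equal to it. That path must also change qubit at every gate, so the two coincide.
\end{proof}

\subsection{Local condition numbers}

Suppose a path enters a gate $G$ on qubit $a$ and leaves on qubit $c$. For an operator $\sigma$ on the \emph{side inputs} $\partial G\setminus\{a\}$, define the $3\times3$ \emph{transfer matrix}
\begin{equation}
 M(\sigma)_{ij}=\tr\bigl[(p_i)_c\,G\,((p_j)_a\otimes\sigma)\,G^\dagger\bigr].
\end{equation}
For a Pauli string $\sigma$, it is real and has norm at most one. The object to be learned is the \emph{wire space}
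\begin{equation}
 \cA_c=\operatorname{span}_{\mathbb R}\{G^\dagger(p_i)_cG: i=1,2,3\}.
\end{equation}
Let $\Pi_a$ project onto the span of the Pauli strings that are nontrivial on $a$. For a triple $y$ of Hermitian operators in the range of $\Pi_a$, define a linear map on triples $b$ of Hermitian operators on the side inputs by
\begin{equation}
 \cL_y(b)=\bigl(\{y_i,b_j\}+\{y_j,b_i\}\bigr)_{i,j=1}^3 ,
\end{equation}
where $\{\cdot,\cdot\}$ is the anticommutator. This map will let us recover $\cA_c$ from $\Pi_a\cA_c$.

\begin{definition}\label{def:beta}
The \textbf{condition number} $\beta(G)$ is the least $\beta\in[1,\infty]$ satisfying the following.
\begin{itemize}
\item[(B1)] For all $a,c\in\partial G$, we have $\sv_3(M(I))\ge1/\beta$.
\item[(B2)] For all $a,c\in\partial G$, with $y_i=\Pi_a(G^\dagger(p_i)_cG)$, the least singular value of $\cL_y$ is at least $1/\beta$.
\item[(B3)] Let a path leave $G$ and cross two further gates, with transfer matrices $M'$ and $M''$. For uniform Pauli strings $\sigma',\sigma''$, regard $M''(\sigma'')M'(\sigma')$ as a random vector in $\mathbb R^9$. Its second-moment matrix is at least $I/\beta$.
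\end{itemize}
Let $\beta_j(G)$ be the largest product of condition numbers over $j+1$ consecutive gates of a path, the last of which is $G$.
\end{definition}

A \emph{chain} is a sequence $G_0,\dots,G_h$ with $G_i\in\Anc_{j_i}(G_{i-1})$ and $j_i\ge1$. Its \emph{weight} is $\prod_{i=1}^h\beta_{j_i}(G_{i-1})$. At most $(2k)^d$ chains start at a given gate. Errors will propagate along chains.

\subsection{Signals in a typical circuit}

Fix a layer $t$ and put $W=U_d\cdots U_t$, including the final permutation if there is one. For a set $B$ of $k$ wires at time $t-1$ and an output $z$, define a matrix $K_{B,z}$ by
\begin{equation}
 K_{B,z}\bigl(P;\tau,Q\bigr)=\tr\bigl[Q_z\,W(P\otimes\tau)W^\dagger\bigr].
\end{equation}
The row index $P$ is a nonidentity Pauli string on $B$. In the column index, $Q\in\{X,Y,Z\}$, and $\tau$ is the identity or a single-qubit Pauli outside $B$. Let $K^0_{a,z}$ be the $3\times3$ submatrix with $P$ supported on $a$ and $\tau=I$. It vanishes when $a$ does not reach $z$.

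Call $(B,z)$ a \emph{witness} if $B$ is the support of a gate in layer $t$ and $z\in\Out(c)$ for an outgoing wire $c$ of that gate. In this case all columns of $K_{B,z}$ lie in $\cA_c$.

\begin{lemma}[Typical circuits]\label{lem:typical}
Let $\Lambda=(n(2\kappa)^d/\delta)^{C_0}$, with $C_0=C_0(k)$ sufficiently large. A $\kappa$-smooth circuit on a threaded layout has the following properties, for all $t$, with probability at least $1-\delta/2$.
\begin{itemize}
\item[(T1)] If $a$ reaches $z$, then $\sv_3(K^0_{a,z})\ge1/\Lambda$.
\item[(T2)] If every wire of $B$ reaches $z$ and $(B,z)$ is not a witness, then $\sv_4(K_{B,z})\ge1/\Lambda$.
\item[(T3)] Every condition number and every chain weight is at most $\Lambda$.
\end{itemize}
These properties are preserved by gauge moves.
\end{lemma}
\begin{proof}
Gauge moves relabel wires and change the relevant matrices by orthogonal transformations, which proves the last assertion. For a square matrix of bounded size and norm, the least singular value is at least a constant times the absolute determinant. We apply Lemma~\ref{lem:anti} to such determinants.

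For (T1), assign qubit permutations to the gates of a path from $a$ to $z$ so that they route one qubit along it. Then $K^0_{a,z}=I$, whatever the other gates are.

For (T2), suppose first that $B$ is not a gate support. Then two wires $a,b\in B$ enter different gates, and the gate entered by $a$ has an input $a'\notin B$. Take paths from $a$ and $b$ to $z$ that coincide after their first common gate. Route along them by permutations, and insert a CNOT at the common gate with the qubit from $a$ as control. Insert $\exp(i\pi Y_aX_{a'}/8)$ at the start of the gate entered by $a$. Regardless of the remaining gates, conjugation by $W^\dagger$ now gives
\begin{equation}
 Z_z\mapsto\frac{Z_a\pm X_aX_{a'}}{\sqrt2},\qquad
 Y_z\mapsto Y_aX_b,\qquad
 X_z\mapsto\frac{(X_a\mp Z_aX_{a'})X_b}{\sqrt2}.
\end{equation}
The minor with rows $Z_a,X_a,Y_aX_b,X_aX_b$ and columns $(I,Z),(X_{a'},Z),(I,Y),(I,X)$ has absolute value $2^{-3/2}$.

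Otherwise $B=\partial G$, and two outgoing wires $a,b$ of $G$ reach $z$. Consecutive gates share at most one qubit, so $a$ and $b$ enter different gates of layer $t+1$, and the gate entered by $a$ has an input $a'\notin B$. Set $G$ and the layer-$t$ gate containing $a'$ to the identity, and use the same construction one layer later. Each of these assignments involves $O(d)$ gates. Markov's inequality and a union bound over $t$, $B$, $a$ and $z$ give (T1) and (T2).

For (T3), a permutation taking $a$ to $c$ has $M(I)=I$ and $y_i=(p_i)_a$. Its map $\cL_y$ is injective, because $\{y_i,b_i\}=2p_i\otimes b_i$. For (B3), let each of the two gates apply $\exp(i\pi\,\mathrm{SWAP}/4)$ to its path input and one side input, and then route the former to its path output. Its transfer matrices include $I/2$ and nonzero multiples of the three standard generators of $\mathfrak{so}(3)$. Products of two such matrices span all $3\times3$ matrices. Lemma~\ref{lem:anti}, applied to the determinants of $M(I)$, of $\cL_y^*\cL_y$, and of the second-moment matrix, now gives
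\begin{equation}
 \E\,\beta(G)^\alpha\le C\kappa^2
\end{equation}
for some $\alpha=\alpha(k)>0$.

A chain weight is a maximum of at most $k^d$ products of condition numbers, each with at most two factors per layer. The condition number of a gate in layer $t$ depends only on layers $t,t+1,t+2$. We can therefore split a product into six groups whose factors are independent within each group. By H\"older's inequality, its moment of order $\alpha/6$ is at most $(C\kappa^2)^d$. There are at most $nd(2k^2)^d$ products, so Markov's inequality and a union bound complete the proof.
\end{proof}

\section{Learning via stabilized local inversion}\label{sec:learning}

\begin{theorem}[Learning on threaded layouts]\label{thm:main}
Fix $k\ge2$. There is an algorithm that receives $n,d,\kappa$ and $\varepsilon,\delta\in(0,1)$, together with forward query access to a $\kappa$-smooth circuit on an unknown threaded layout of depth $d$. It runs in time
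\begin{equation}
 \mathrm{poly}\bigl(n,(2\kappa)^d,1/\varepsilon,1/\delta\bigr)
\end{equation}
and outputs $d$ layers of $k$-qubit gates $\hat G$, followed by a qubit permutation. With probability at least $1-\delta$ over the gates and measurements, gauge moves bring the target to a circuit with the same layout and final permutation as the output, whose gates satisfy
\begin{equation}
 \sum_G\|\hat G-G\|\le\varepsilon .
\end{equation}
In particular, the circuit graphs agree and the channels are within $2\varepsilon$ in diamond norm. If the layout is supplied, the output has that layout and no final permutation.
\end{theorem}

Figure~\ref{fig:algorithm} outlines the algorithm. Throughout this section we assume (T1)--(T3). We take $C_0$ large enough that $\Lambda$ dominates the factors $n$, $d$ and $C^d$ that arise. Every experiment is repeated often enough that, with probability $1-\delta/2$, all estimates have their stated precision. We assume this event as well. The rest of the analysis is deterministic.

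At stage $t$, the learner holds estimates of the gates in layers $1,\dots,t-1$. We apply gauge moves to the target as the algorithm proceeds, so that these layers have the learner's layout. Write $e_g=\|\hat g-g\|$, and let $\eta$ be a known bound on $\sum_ge_g$. A hat on a product of gates or on a transfer matrix means that it is formed from the estimates.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\texttt{ThreadLearn}. For $t=1,\dots,d$:
\begin{enumerate}
\item Undo the learned layers and estimate the matrices $K_{B,z}$. Read off the supports of layer $t$, the sets $\Out(c)$, and coarse wire spaces.
\item If $t\le d-2$, do the following for each outgoing wire $c$ of layer $t$.
\begin{enumerate}
\item For every probe for $c$, estimate the covariance $\hat\Omega$ of the calibrated data under a random background.
\item Keep the probe that maximizes $\lambda_3(\hat\Omega)/\lambda_1(\hat\Omega)$.
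\item Complete its top three-dimensional eigenspace to a wire space, and use this in place of the coarse estimate.
\end{enumerate}
\item Convert the wire spaces into gates.
\end{enumerate}
\end{minipage}}
\caption{The learning protocol. Steps 1 and 3 are described in Section~\ref{subsec:coarse}, and step 2 in Sections~\ref{subsec:probes}--\ref{subsec:completion}.}
\label{fig:algorithm}
\end{figure}

\subsection{Finding the next layer}\label{subsec:coarse}

\begin{lemma}[Coarse estimates]\label{lem:coarse}
Suppose $\eta\le\Lambda^{-3}$. In time $\mathrm{poly}(\Lambda,1/\eta)$, the learner can determine which wires at time $t-1$ reach which outputs, the gate supports of layer $t$, and the $k$ sets $\Out(c)$ of each gate. It can also estimate the corresponding wire spaces to within $\Lambda^2\eta$.
\end{lemma}
\begin{proof}
Let $\hat U_{<t}$ be the product of the learned layers. Estimate~\eqref{eq:primitive} to precision $\eta$ with $A=\hat U_{<t}^\dagger(P\otimes\tau)\hat U_{<t}$. This gives each entry of $K_{B,z}$ to within $3\eta$, and the matrix to within $O(\sqrt n\,\eta)$. Comparing singular values with $1/(2\Lambda)$ decides reachability by (T1), and then identifies the witnesses by (T2). Every gate support occurs in a witness.

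For a witness with $z\in\Out(c)$, the column space of $K_{B,z}$ is $\cA_c$ and $\sv_3(K_{B,z})\ge1/\Lambda$. The error bound follows from~\eqref{eq:wedin}. Distinct wire spaces of one gate are orthogonal, so the estimates sort the outputs $z$ into the sets $\Out(c)$.
\end{proof}

\begin{lemma}[From wire spaces to gates]\label{lem:round}
Given all $k$ wire spaces of $G$ to within $\theta$, the learner can compute a unitary $\hat G$ with $\|\hat G-G\|=O(\theta)$ after a gauge move, provided $G$ is not in layer $d$.
\end{lemma}
\begin{proof}
Assign the $k$ spaces to the qubits of $\partial G$ in any order, and choose an orthonormal pair in each. Each pair is within $O(\theta)$ of an orthonormal pair in the true space. After a gauge move, the true pairs are $G^\dagger X_cG$ and $G^\dagger Z_cG$. Taking products gives $G^\dagger PG$ for every Pauli string $P$, and hence the rank-one Choi matrix of $G$, with error $O(\theta)$. Reshape the top eigenvector of its Hermitian part into a matrix and take the unitary polar factor.
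\end{proof}

If the layout is supplied, the sets $\Out(c)$ reveal the true label of each space, and no permutation is introduced. In layer $d$, the columns $(I,X)$ and $(I,Z)$ of $K_{B,z}$ are exactly $G^\dagger X_cG$ and $G^\dagger Z_cG$ for the wire $c$ that ends at $z$. We use their estimates as the pairs. Then no single-qubit move is needed, and the assignment of outputs to qubits defines the final permutation.

These two lemmas multiply the error by $\Lambda^{C}$ in each layer. We can afford this only a constant number of times, so we need a more accurate way to estimate the wire spaces.

\subsection{Probing along a thread}\label{subsec:probes}

For the next three subsections, let $t\le d-2$ and $\eta\le\Lambda^{-C_1}$, where $C_1=C_1(k)$ is sufficiently large. The other constants will not depend on $C_1$. Fix a gate $G$ in layer $t$ and an outgoing wire $c$.

\begin{definition}\label{def:probe}
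A \textbf{probe} for $c$ consists of an input $x$, an output $z\in\Out(c)$, and a set $N$ of at most $k^3$ qubits. We require that exactly one path from $x$ to time $t-1$ ends at a wire that reaches $z$, and that this wire enters $G$. Let $H_1,\dots,H_{t-1},H_t=G$ be the gates along this path, continued to $c$, and let $D$ be the union of their supports. We also require $N\cap D=\emptyset$.
\end{definition}

By Lemma~\ref{lem:coarse}, the learner can list all probes, of which there are $n^{O(1)}$. Fix one. Let $a$ be the qubit on which its path enters $G$. Let $S_r$ be the set of side inputs of $H_r$, and $M_r(\cdot)$ its transfer matrix along the path.

No side input is reached from $x$, since this would give a second path. A qubit that is reached at one time is reached at all later times. Thus the qubits of $S_r$ are first reached at time $r$, and $D$ is the disjoint union of $\{x\},S_1,\dots,S_t$. Also, a wire that leaves some $H_r$ off the path does not reach $z$. For $r<t$ this follows from uniqueness, and for $r=t$ from $z\in\Out(c)$.

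Let $V$ be the product of the gates in layers $1,\dots,t-1$ that are not reached from $x$. These include all ancestors of $G$ off the path. Write $V=V_1V_0$, where $V_0$ consists of those ancestors, in layer order. Then
\begin{equation}
 U=W'HV_1V_0,\qquad H=H_t\cdots H_1,
\end{equation}
where $W'$ is the rest of the circuit. A gate of $V$ in layer $r$ avoids $x,S_1,\dots,S_r$. If it touches a later set $S_{r'}$, it is an ancestor of $G$. Hence $V_1$ acts outside $D$.

The learner undoes only $V$. Define
\begin{equation}
 E=\hat V_1V_0\hat V_0^\dagger\hat V_1^\dagger,\qquad
 E_1=V_1\hat V_1^\dagger,\qquad
 O_Q=E_1^\dagger W'^\dagger Q_zW'E_1 .
\end{equation}
Since $E_1$ commutes with $H$, we have $U\hat V^\dagger=W'E_1HE$. The measurable quantities are therefore
\begin{equation}\label{eq:data}
 \tr\bigl[Q_zU\hat V^\dagger A\hat VU^\dagger\bigr]=f_Q(EAE^\dagger),
 \qquad\text{where } f_Q(A)=\tr[O_QHAH^\dagger].
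\end{equation}
The operator $O_Q$ acts trivially on $D\setminus\{c\}$. For an operator $T$ outside $D$, the \emph{background}, define the row vector
\begin{equation}
 o_Q(T)=\bigl(\tr[O_Q\,((p_i)_c\otimes T)]\bigr)_{i=1}^3,\qquad \|o_Q(T)\|\le\|T\|.
\end{equation}

\begin{lemma}[Transfer along the path]\label{lem:transfer}
For any operators $\sigma_r$ on $S_r$ and any background $T$,
\begin{equation}
 \Bigl(f_Q\bigl((p_i)_x\otimes\sigma_1\otimes\cdots\otimes\sigma_t\otimes T\bigr)\Bigr)_{i=1}^3
 =o_Q(T)\,M_t(\sigma_t)\cdots M_1(\sigma_1).
\end{equation}
\end{lemma}
\begin{proof}
The qubits that leave $H_r$ off the path are untouched by later path gates and by $O_Q$. We may trace them out immediately after $H_r$. The operator entering $H_r$ is a traceless operator on the path qubit, tensored with $\sigma_r$. What remains on the outgoing path qubit is again traceless, and its coefficient vector has been multiplied by $M_r(\sigma_r)$.
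\end{proof}

All dependence on the unlearned gates other than $G$ is contained in $o_Q(T)$. The error $E$ does not act on $x$, so the lemma also applies to every term that $E$ produces in~\eqref{eq:data}. Those terms have different backgrounds, however, and $o_Q$ may be much larger on them.

\subsection{A background that absorbs the errors}\label{subsec:background}

Although the learner does not know $E$, it knows the directions in which $E$ can differ from the identity to first order. Let $g\in\Anc_j(G)$ be a gate of $V_0$, and let $P$ be a Pauli string on $\partial g$. Let $\tilde P_g$ be $P$ conjugated by the estimated gates that follow $g$ in the product $\hat V_1\hat V_0$. This known unitary acts trivially on $x,S_1,\dots,S_{t-j}$. Expand it as
\begin{equation}\label{eq:letters}
 \tilde P_g=\sum_\rho\rho\otimes R_{g,P,\rho},
\end{equation}
where $\rho$ ranges over the Pauli strings on $S_{t-j+1}\cup\dots\cup S_t\cup N$. Each $R_{g,P,\rho}$ acts outside $D\cup N$. It is the average of the known unitaries $\rho'\rho\tilde P_g\rho'$ over Pauli strings $\rho'$ on the same qubits as $\rho$, so its norm is at most one.

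Call $\chi=(g,P,\rho)$ a \emph{letter} of age $j$. There are at most $L^j$ letters of age $j$, for a constant $L=L(k)$. Give each of them probability $\pi_\chi=(3L)^{-j}$, so that the total over all ages is at most $1/2$.

\begin{definition}[Random background]
Start from the empty word. Repeatedly append a letter $\chi$ with probability $\pi_\chi$, or stop with the remaining probability. If the resulting word is $\chi_1\cdots\chi_h$, set
\begin{equation}
 T=\nu\otimes R_{\chi_1}\cdots R_{\chi_h},
\end{equation}
where $\nu$ is an independent uniform Pauli string on $N$.
\end{definition}

For a vector-valued function of $Q$ and $T$, write $\rms{F}^2=\E_T\sum_Q\|F_Q(T)\|^2$. Define the \emph{signal} $s=\rms{o}$. The event $T=I$ has probability at least $4^{-k^3}/2$, and the vectors $o_Q(I)$ form the matrix $K^0_{c,z}$ of layer $t+1$. By (T1),
\begin{equation}\label{eq:signal}
 \Lambda^{-2}\le s\le\sqrt3 .
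\end{equation}

Adding $\chi$ at either end of a word multiplies its probability by exactly $\pi_\chi$, and this operation is injective. Multiplying $\nu$ by a fixed Pauli string preserves its law up to a phase. Therefore, for every Pauli string $\rho_N$ on $N$,
\begin{equation}\label{eq:invariance}
 \rms{o((\rho_N\otimes R_\chi)T)}\le\frac{s}{\sqrt{\pi_\chi}},\qquad
 \rms{o(T(\rho_N\otimes R_\chi))}\le\frac{s}{\sqrt{\pi_\chi}} .
\end{equation}
These inequalities hold whatever the unlearned gates are.

We now calibrate the data. Put $M_r=M_r(I)$ and $J=M_{t-1}\cdots M_1$. For each Pauli string $\sigma$ on $S_t$, take the row of three values~\eqref{eq:data} with $A=(p_i)_x\otimes\sigma\otimes T$, and multiply it on the right by $\hat J^{-1}$. Let $\hat y_Q(T)$ be the concatenation of these rows over $\sigma$. Its ideal value is
\begin{equation}
 y_Q(T)=o_Q(T)\,\mathsf M,\qquad \mathsf M=\bigl[M_t(\sigma)\bigr]_\sigma .
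\end{equation}
The rows of $\mathsf M$ are the operators $\Pi_a(G^\dagger(p_i)_cG)$, so its row space is $\Pi_a\cA_c$. By (B1), its three singular values lie in $[1/\beta(G),1]$.

\begin{lemma}[Relative error]\label{lem:relative}
For every probe,
\begin{equation}
 \rms{\hat y-y}\le s\,\cE+\Lambda^C\eta^2,\qquad
 \cE=\sum_{j=1}^{t-1}C^j\beta_j(G)\sum_{g\in\Anc_j(G)}e_g .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|\hat M_r-M_r\|\le2e_{H_r}$. By (B1) and (T3), it follows that $\|\hat M_r^{-1}\|\le2\beta(H_r)$, and so $\|\hat J^{-1}\|\le\Lambda^2$. Telescoping gives
\begin{equation}
 J\hat J^{-1}-I=\sum_{r=1}^{t-1}M_{t-1}\cdots M_{r+1}(M_r-\hat M_r)\hat M_r^{-1}\cdots\hat M_{t-1}^{-1},
\end{equation}
and therefore
\begin{equation}\label{eq:calibration}
 \|J\hat J^{-1}-I\|\le\sum_{j=1}^{t-1}2^{j+1}\beta_j(G)\,e_{H_{t-j}}\le1 .
\end{equation}

For each gate $g$ of $V_0$, expand $g\hat g^\dagger-I=\sum_P\xi_{g,P}P$, where $|\xi_{g,P}|\le e_g$. Put $\Theta_g=\sum_P\xi_{g,P}\tilde P_g$. Then $\|\Theta_g\|=e_g$, and $E$ is the ordered product of the unitaries $I+\Theta_g$. For $\|A\|\le1$ this gives, in operator norm,
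\begin{equation}\label{eq:expansion}
 EAE^\dagger=A+\sum_g[\Theta_g,A]+O(\eta^2).
\end{equation}
After calibration, the remainder contributes at most $\Lambda^C\eta^2$. The term $A$ contributes the rows $o_Q(T)M_t(\sigma)J\hat J^{-1}$. By~\eqref{eq:calibration}, their difference from $y$ is within the claimed bound.

Expand the commutators using~\eqref{eq:letters}. A letter $\chi=(g,P,\rho)$ of age $j$ gives two terms, each with a coefficient of absolute value at most $e_g$. Put $r=t-j$. By Lemma~\ref{lem:transfer}, each term contributes, up to a phase, rows of the form
\begin{equation}
 o_Q(T')\,M_t(\sigma_t')\cdots M_{r+1}(\sigma_{r+1}')\;M_r\cdots M_1\hat J^{-1}.
\end{equation}
Here the $\sigma'$ are Pauli strings, and $T'$ is one of the two backgrounds in~\eqref{eq:invariance}. The first $r$ transfer matrices are unchanged, so the calibration cancels them:
\begin{equation}
 \|M_r\cdots M_1\hat J^{-1}\|=\|(M_{t-1}\cdots M_{r+1})^{-1}J\hat J^{-1}\|\le2\beta_j(G).
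\end{equation}
The other transfer matrices are contractions. By~\eqref{eq:invariance}, the term has root-mean-square size at most $Ce_g\beta_j(G)(3L)^{j/2}s$. Summing over the at most $L^j$ letters that belong to $g$, and then over $g$, proves the lemma.
\end{proof}

The first-order error is proportional to $s$, so the weakness of the signal cancels when we extract a subspace. To extract all three dimensions, we also need the signal to be balanced among them. Put
\begin{equation}
 \Sigma=\operatorname{Re}\,\E_T\sum_Qo_Q(T)^\dagger o_Q(T).
\end{equation}
The eigenvalues of this $3\times3$ matrix sum to $s^2$.

\begin{lemma}[A balanced probe]\label{lem:balanced}
Some probe for $c$ satisfies $\lambda_3(\Sigma)\ge s^2/(2\beta(G))$.
\end{lemma}
\begin{proof}
Let $x,z$ be the endpoints of a thread through $c$, and let $H_{t+1},H_{t+2}$ be its next two gates. Let $V_2$ be the product of the gates of layers $t$ and $t+1$ that are off the thread and reach $H_{t+2}$. None of them is reached from $x$. The union $N$ of their supports is therefore disjoint from $D$. It has at most $k^3$ qubits and contains the side inputs of $H_{t+1}$ and $H_{t+2}$. Thus $(x,z,N)$ is a probe, and $W'=W''H_{t+2}H_{t+1}V_2$ for the remaining part $W''$ of the circuit.

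First replace $E_1$ by $I$ in the definition of $O_Q$, keeping the law of $T$. The vector $o_Q(T)$ is linear in $\nu$. Hence $\Sigma$ is unchanged if we replace the Pauli basis on $N$ by the orthonormal basis $\{V_2^\dagger\nu V_2\}$. In that basis, the proof of Lemma~\ref{lem:transfer} applies to the next two gates of the thread and gives
\begin{equation}
 o_Q=o_Q'\,M_{t+2}(\sigma'')M_{t+1}(\sigma').
\end{equation}
Here $\sigma',\sigma''$ are the restrictions of $\nu$ to the two disjoint sets of side inputs, and the row vector $o'_Q$ does not depend on them. For a real unit vector $v$, property (B3) yields
\begin{equation}
 v^{\mathsf T}\Sigma v\ge\frac1{\beta(G)}\E\sum_Q\|o_Q'\|^2\ge\frac1{\beta(G)}\E\sum_Q\|o_Q\|^2 .
\end{equation}
Restoring $E_1$ changes both outer expressions by $O(\eta)$. By~\eqref{eq:signal} and (T3), this costs at most a factor of two.
\end{proof}

\subsection{Recovering the gate}\label{subsec:completion}

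The data determine only the projection $\Pi_a\cA_c$. The algebraic structure of a wire space supplies the rest.

\begin{lemma}[Completion]\label{lem:complete}
Write $\beta=\beta(G)$. Given $\Pi_a\cA_c$ to within $\theta\le(C\beta^3)^{-1}$, the learner can compute $\cA_c$ to within $O(\beta^3\theta)$.
\end{lemma}
\begin{proof}
An orthonormal basis of the given space is within $O(\theta)$ of an orthonormal basis $y_1,y_2,y_3$ of $\Pi_a\cA_c$. Let $u_i=y_i+b_i\in\cA_c$ be the preimage of $y_i$, so that $b_i$ acts trivially on $a$. The anticommutator of two elements of $\cA_c$ is a multiple of the identity. Applying $\Pi_a$ to $\{u_i,u_j\}$ therefore gives the linear system
\begin{equation}\label{eq:completion}
 \cL_y(b)=-\bigl(\Pi_a\{y_i,y_j\}\bigr)_{i,j}.
\end{equation}
Let $y^0$ be the triple in (B2). Then $y=\Phi y^0$ for a $3\times3$ matrix $\Phi$ with singular values in $[1,\beta]$, and $\cL_y(\Phi b')=(\Phi\otimes\Phi)\cL_{y^0}(b')$ for every $b'$. It follows that $\cL_y$ has least singular value at least $\beta^{-2}$. The solution of~\eqref{eq:completion} has norm $O(\beta)$, so least squares with the approximate basis finds it to within $O(\beta^3\theta)$. The Gram matrix of the $u_i$ is $\Phi\Phi^{\mathsf T}\succeq I$, so their span has an error of the same order.
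\end{proof}

\begin{proposition}[One stabilized layer]\label{prop:layer}
In time $\mathrm{poly}(\Lambda,1/\eta)$, the learner can estimate every gate $G$ of layer $t\le d-2$ so that, after gauge moves,
\begin{equation}\label{eq:recursion}
 e_G\le\Lambda^C\eta^2+\sum_{j=1}^{t-1}C^j\beta_j(G)^9\sum_{g\in\Anc_j(G)}e_g .
\end{equation}
\end{proposition}
\begin{proof}
Write $\beta=\beta(G)$. For each probe, the learner estimates $\operatorname{Re}\E_T\sum_Q\hat y_Q(T)^\dagger\hat y_Q(T)$ as follows. Each background is an average of known unitaries, sampled by drawing an independent $\rho'$ for each letter. Experiment~\eqref{eq:primitive} thus gives a bounded unbiased estimate of any value~\eqref{eq:data}. Two such experiments, independent given the word and $\nu$, give a bounded unbiased estimate of any second moment. Word lengths have geometric tails and can be truncated at $O(\log(1/\eta))$. All second moments can therefore be found to within $\eta^2$ in the stated time. Let $\hat\Omega$ be the symmetric matrix obtained after calibration.

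The ideal matrix is $\Omega=\mathsf M^{\mathsf T}\Sigma\,\mathsf M$. Its column space lies in $\Pi_a\cA_c$, and
\begin{equation}\label{eq:top}
 s^2/(3\beta^2)\le\lambda_1(\Omega)\le s^2 .
\end{equation}
Since $\rms y\le s$ and $\cE\le\Lambda^C\eta\le1$, Lemma~\ref{lem:relative} and~\eqref{eq:signal} give
\begin{equation}\label{eq:covariance}
 \|\hat\Omega-\Omega\|\le s^2\bigl(3\cE+\Lambda^C\eta^2\bigr).
\end{equation}
In particular, the learner knows $\lambda_3(\Omega)/\lambda_1(\Omega)$ to within $\Lambda^C\eta$ for every probe. By Lemma~\ref{lem:balanced}, one probe has ratio at least $1/(2\beta^3)$. The selected probe therefore has ratio at least $1/(4\beta^3)$, and~\eqref{eq:top} gives $\lambda_3(\Omega)\ge s^2/(12\beta^5)$.

By~\eqref{eq:wedin} and~\eqref{eq:covariance}, the top three-dimensional eigenspace of $\hat\Omega$ is within $C\beta^5\cE+\Lambda^C\eta^2$ of $\Pi_a\cA_c$. Apply Lemma~\ref{lem:complete} for each of the $k$ outgoing wires, and then Lemma~\ref{lem:round}. This gives $e_G\le C\beta^8\cE+\Lambda^C\eta^2$. Finally, $\beta\le\beta_j(G)$.
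\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=\varepsilon\Lambda^{-C_1}$. We show by induction that the total error is at most $\eta$ after each stage $t\le d-2$. If this holds for the earlier stages, then~\eqref{eq:recursion} holds for every gate up to layer $t$. Substituting the recursion into itself bounds $e_G$ by a sum over the chains that start at $G$. Each chain contributes at most $\Lambda^C\eta^2\cdot C^d$ times the ninth power of its weight. By (T3),
\begin{equation}
 e_G\le(2k)^d\,C^d\,\Lambda^9\,\Lambda^C\eta^2\le\frac{\eta}{nd}
\end{equation}
when $C_1$ is large enough. This closes the induction.

For the last two layers, use the coarse estimates of Section~\ref{subsec:coarse}, updating the error bound after each. The final total error is at most $\Lambda^C\eta\le\varepsilon$. Each stage takes time $\mathrm{poly}(\Lambda,1/\varepsilon)$, and the learner stops if it exceeds this budget. Lemma~\ref{lem:typical} and the measurement estimates each fail with probability at most $\delta/2$.
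\end{proof}

\begin{corollary}[Brickwork with continuous gates]\label{cor:brickwork}
For a supplied periodic brickwork layout of fixed dimension and depth $O(\log n)$, circuits with independent Haar-random two-qubit gates are properly learnable from forward queries in polynomial time, with inverse-polynomial diamond error and failure probability.
\end{corollary}
\begin{proof}
For large $n$ the side length exceeds $2d$. Combine Proposition~\ref{prop:brickwork} with Theorem~\ref{thm:main}.
\end{proof}

\subsection{Scope and limitations}

Theorem~\ref{thm:main} does not cover every layout with good lightcone structure in the sense of~\cite{kw}. Without a unique route to the gate, an error can bypass the wire under test, and Lemma~\ref{lem:transfer} no longer applies. In particular, we do not treat brickwork with open boundaries, where the paths of Proposition~\ref{prop:brickwork} reflect and lose uniqueness.

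When the layout is hidden, we do not try to remove the final permutation. Doing so within the recovered graph amounts to routing each input to the output of the same name along disjoint wires. The permutation can instead be treated as a relabeling or implemented by two layers of swaps. The algorithm is adaptive, and we have not optimized its polynomial exponent, which depends on $k$.

\section{Threads in random layered circuits}\label{sec:random}

In the \emph{single-overlap ensemble} of~\cite{kw}, the first partition is uniform. Each later partition is uniform among those that share no qubit pair with the preceding one. We use two facts from that work. First, each layer is marginally uniform, and the law is invariant under reversing the layers. Second, a uniform partition is compatible with a given one with a probability that does not depend on the given partition and is at least a constant $p_*=p_*(k)>0$. Thus conditioning on compatibility multiplies probabilities by at most $1/p_*$ per layer.

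\begin{theorem}[Threads up to the lightcone threshold]\label{thm:random}
Fix $k\ge2$, and let $n\to\infty$ through multiples of $k$. There is a constant $\Delta=\Delta(k)$ such that a single-overlap layout of depth $d\le t(n,k)-\Delta$ is threaded with probability $1-o(1)$.
\end{theorem}

\noindent The depth is optimal up to the additive constant, which may be larger than the one in~\cite{kw}. Indeed, they show that at depth $t(n,k)+O_k(1)$ and beyond, with high probability, every wire after the first layer reaches every output. The sets $\Out(c)$ of these wires are then empty. Theorems~\ref{thm:main} and~\ref{thm:random} immediately give the following.

\begin{corollary}[Learning below the threshold]
Fix $k\ge2$. Draw a single-overlap layout of depth $d\le t(n,k)-\Delta$ and independent Haar-random gates. Given $d$ and forward queries, the learner of Theorem~\ref{thm:main} runs in time $\mathrm{poly}(n,1/\varepsilon)$. With probability $1-o(1)$ it recovers the circuit graph and, up to gauge, all gates with total error $\varepsilon$. It is proper when the layout is supplied.
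\end{corollary}

To build a thread through a wire, we first find many short paths through it that are unique between their ends. We then show that one of them extends in both directions.

\subsection{Short paths through a wire}

Let $0<\theta<1/10$ be a small constant, and put $\ell=\lceil2\theta\log_kn\rceil$. For an internal wire $w$ at time $t$, put $t^-=\max\{0,t-\ell\}$ and $t^+=\min\{d,t+\ell\}$. The layers between these times form the \emph{window} of $w$.

\begin{lemma}\label{lem:local}
If $\theta=\theta(k)$ is small enough, the following holds except with probability $O(n^{-3/2})$. There are sets of wires $F^-$ and $F^+$ at times $t^-$ and $t^+$, determined by the window, with $|F^\pm|\ge k^{|t^\pm-t|}/4$. Each wire of $F^-$ is joined to each wire of $F^+$ by exactly one path, and this path contains $w$.
\end{lemma}
\begin{proof}
Consider the undirected graph of the gates in the window, and its ball of radius $3\ell$ around $w$. Suppose first that the layers are independent and uniform. Explore the ball breadth first. Each step reveals the block of a known qubit in one layer by drawing its $k-1$ partners. There are $n^{O(\theta)}$ draws, and each produces a previously seen qubit with conditional probability $n^{-1+O(\theta)}$. A qubit lying in $h$ explored gates contributes at most $h-1$ edges, so the number of edges outside the search tree is at most the number of these repeats. The ball therefore contains more than one cycle with probability at most $n^{-2+O(\theta)}$. Passing to the single-overlap ensemble costs a factor $p_*^{-2\ell}=n^{O(\theta)}$. For small $\theta$, the result is $O(n^{-3/2})$.

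Now suppose the ball has at most one cycle. If a path across the window contains $w$ and is not unique between its ends, then it and a second path form this cycle. The cycle then consists of two directed arcs of equal length, and the path contains one arc entirely. Each arc has at least two wires, by the single-overlap condition. If the cycle has this form, mark the first wire of one arc and the second wire of the other. One of the two ways to do this leaves $w$ unmarked, and we choose it. Otherwise mark nothing. Every path across the window that contains $w$ and avoids the marks is unique between its ends.

There is at most one path from $w$ to a marked wire, since two would create a different cycle. A mark at time $t+j$ therefore removes at most a fraction $k^{-j}$ of the forward continuations of $w$. The marks lie at different times, so together they remove at most $3/4$. The same holds backward. Let $F^\pm$ be the ends of the surviving continuations; these ends are distinct by uniqueness.
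\end{proof}

\subsection{Persistence at early and late depth}

Let $S_0$ be a nonempty set of wires at some time, determined by the earlier layers. Let $S_i$ be the set of wires it reaches $i$ layers later.

\begin{lemma}[Persistence of unique paths]\label{lem:persist}
There is $\zeta=\zeta(k,\theta)>0$ with the following property. Suppose $|S_0|\le n^{0.9}$ and $k^h|S_0|\le\zeta n\ln n$. Fix $i_1\le h$, and let $F\subseteq S_{i_1}$ be determined by the layers up to that time. Except with probability $\exp(-n^{\Omega(1)})$, either $|F|<n^\theta$, or some wire of $S_h$ is reached from $S_{i_1}$ by exactly one path, and that path starts in $F$.
\end{lemma}
\begin{proof}
Put $\xi=1/(16k^2)$, and let $i_0$ be the largest index with $k^{i_0}|S_0|\le\xi n$. Define
\begin{equation}
 \varrho_i=1-\xi\quad(i\le i_0),\qquad \varrho_{i+1}=2^{-k-2}\varrho_i^k\quad(i\ge i_0).
\end{equation}
For $i_0\le i\le h$ we have $\ln(1/\varrho_i)\le Ck^{i-i_0}\le C\zeta\ln n$. Choose $\zeta$ so that $\varrho_i\ge n^{-\theta/(2k)}$ for all $i\le h$.

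For $i\ge i_1$, let $F_i\subseteq S_i$ consist of the wires reached from $S_{i_1}$ by exactly one path, which starts in $F$. We prove by induction that
\begin{equation}\label{eq:persist}
 n-|S_i|\ge\varrho_in\quad(i\ge0),\qquad |F_i|\ge n^\theta\varrho_i\quad(i\ge i_1),
\end{equation}
the second bound on the event $|F|\ge n^\theta$. In each step we condition on the history and treat the next partition as uniform, at the cost of a factor $1/p_*$. Every Chernoff bound below fails with probability $\exp(-\Omega(n^{\theta/2}))$, and there are $O(\log n)$ steps.

The first bound is deterministic for $i\le i_0$. For a later step, reveal the blocks of $\lfloor\varrho_in/(2k)\rfloor$ unreached wires in turn, each time choosing one that is not yet placed. At least $\varrho_in/2$ unreached wires remain available throughout. Each block is therefore entirely unreached with conditional probability at least $(\varrho_i/2)^{k-1}$. By the Chernoff bound, these blocks contain at least $2^{-k-2}\varrho_i^kn$ wires.

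For the second bound, select $y=\lceil n^\theta\varrho_i\rceil$ wires of $F_i$, and reveal their blocks in turn until all are placed. Call a block \emph{successful} if its other $k-1$ wires lie outside $S_i$. A successful block contributes $k$ wires to $F_{i+1}$.

At early depth, $i<i_0$, each block fails with conditional probability at most $2k\xi=1/(8k)$. By the Chernoff bound, at most $y/(2k)$ blocks fail, and they contain at most $y/2$ selected wires. Hence $|F_{i+1}|\ge ky/2\ge y$.

At late depth, $i\ge i_0$, at least $y/k$ blocks are revealed. Each succeeds with conditional probability at least $(\varrho_i/2)^{k-1}$. The Chernoff bound gives $|F_{i+1}|\ge2^{-k}y\varrho_i^{k-1}\ge n^\theta\varrho_{i+1}$. This proves~\eqref{eq:persist}, and in particular $F_h\ne\emptyset$.
\end{proof}

\subsection{Obtaining the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Choose $\Delta\ge0$ with $k^{-\Delta}\le\zeta$, so that $k^d\le\zeta n\ln n$. Fix an internal wire $w$ at time $t$. By reversal symmetry we may assume $t\le d/2$. Take $F^-$ and $F^+$ from Lemma~\ref{lem:local}.

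We first find an input $x$ with exactly one path to each wire of $F^+$, all passing through $w$. If $t^-=0$, any wire of $F^-$ will do. Otherwise $|F^-|\ge n^\theta$. Let $S_0\supseteq F^-$ be the set of wires at time $t^-$ that reach $F^+$. For large $n$,
\begin{equation}
 |S_0|\le k^{3\ell}\le n^{0.9},\qquad k^{t^-}|S_0|\le k^{d/2+2\ell}\le n .
\end{equation}
Apply Lemma~\ref{lem:persist} to the reversed layers, with $i_1=0$, $h=t^-$ and $F=F^-$. It gives an input $x$ with exactly one path to $S_0$, and this path ends in $F^-$. This input has the required property.

If $t^+=d$, we already have a thread through $w$. Otherwise $|F^+|\ge n^\theta$. For each of the $n$ inputs $x'$, apply Lemma~\ref{lem:persist} with $S_0=\{x'\}$, $i_1=t^+$, $h=d$ and $F=F^+\cap S_{t^+}$. By a union bound its conclusion holds for $x'=x$, where $F=F^+$. Thus some output $z$ is reached from the time-$t^+$ lightcone of $x$ by exactly one path, which starts in $F^+$. There is then exactly one path from $x$ to $z$, and it contains $w$.

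The failure probability for $w$ is $O(n^{-3/2})$. A union bound over the $O(n\log n)$ internal wires completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

On threaded layouts, local inversion needs neither a finite gate list nor advance knowledge of the wiring to run in polynomial time at logarithmic depth. A weak signal increases the number of experiments, but it need not amplify the errors inherited from earlier layers. For single-overlap random layouts of any fixed locality, this gives efficient learning of Haar-random gates to within a constant number of layers of the depth at which causal witnesses disappear.

The main structural question left open is whether good lightcone structure alone suffices for continuous gates. Brickwork with open boundaries is the simplest test case. A second question concerns access. Our probes place a traceless operator at a chosen input, which copies of an output state do not allow. The results therefore give no attack on cryptographic schemes that publish only states or classical shadows~\cite{fgsy,niroula}. An analogue of the relative error bound in that setting could remove the public gate list from~\cite{ahs}.

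\end{document}
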